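\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{The cost of equal pulses in steering a linear system with multiplicative noise to a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system is steered to a convex body by an unconstrained deterministic control. The control is multiplied by a random gain, which takes independent identically distributed values on $N$ time intervals, and the system is controllable on each interval. We compare the optimal probability of success $v$ with the probability $w$ attainable by equal pulses on the first several intervals. For every distribution of the gain, $v\le Cw\log(e/w)$ with an absolute constant $C$, and the logarithm is of the best possible order. Moreover, $1-w\le C'(1-v)^{c}$, where $C'$ and $c>0$ depend only on an upper bound for the radial size of the target as seen from the uncontrolled final state. In general one cannot take $c>2/3$.
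\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{gather}
\frac{d}{dt}\mathbf{x}=A(t)\mathbf{x}+\xi(t)B(t)\mathbf{u}(t)+\mathbf{f}(t),\quad 0\le t\le1,\qquad \mathbf{x}(0)=\mathbf{x}_0, \label{sys}\\
\varphi(\mathbf{u})=\PP(\mathbf{x}_u(1)\in\mathbf{Q})\to\sup, \label{fun}
\end{gather}
in which the control is deterministic and the scalar gain $\xi(t)$ is a random step function with $N$ steps. Smirnov \cite{Smirnov} gave an existence theorem and a maximum principle for it. These results do not say how much is gained by solving the problem exactly. For independent identically distributed gains there is an obvious strategy: give the system the same pulse on each of the first $k$ intervals, then switch the control off. We ask how far this strategy can be from the optimum.

Suppose that the control is unconstrained, the system is controllable on each interval, and $\mathbf{Q}$ is a convex body which does not contain the uncontrolled final state. Let $v_N$ be the optimal value and $w_N$ the value of the obvious strategy. With no condition on the moments or the smoothness of the gain, we prove that
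\[
v_N\le Cw_N\log(e/w_N),\qquad 1-w_N\le C'(1-v_N)^{c}.
\]
Here $C$ is absolute, while $C'$ and $c>0$ depend only on an upper bound for the ratio $\lambda$ in (\ref{lam}). The logarithm in the first inequality is sharp, and a loss of a power in the second is unavoidable.

The closest earlier results concern weighted sums of independent variables. Cs\'oka's conjecture \cite{Csoka,FMP} and the storage allocation problem \cite{LDH} compare equal and arbitrary weights for Bernoulli variables, with a half-line as the target and a bound on the total weight. The Littlewood--Offord theory admits arbitrary distributions (see, e.g., \cite{EZ}). In particular, Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK} showed that for a discrete distribution and an even number of nonzero weights the largest atom is produced by balanced weights $\pm1$. That atom is at the origin. Our target excludes the origin, the scale of the weights is free, and the answer turns out to be different.

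Sec.~\ref{stat} contains the assumptions, and sec.~\ref{aux} a reduction to a scalar problem. The two inequalities are proved in sec.~\ref{succ} and \ref{fail}. Sec.~\ref{sharp} gives the examples.

\section{Statement of the problem}\label{stat}

Let $\mathbf{x}\in\mathbb{R}^n$ and $\mathbf{u}\in\mathbb{R}^m$. The data $A,\mathbf{f}\in L_1$, $B\in L_2$ and $\mathbf{x}_0$ are deterministic, and every $\mathbf{u}\in L_2^m[0,1]$ is admissible. Fix $0=t_0<\dots<t_N=1$ and put $\xi(t)=\xi_i$ on $[t_{i-1},t_i)$. Here $\xi_1,\xi_2,\dots$ are independent identically distributed real variables, not almost surely zero. We write $S_k=\xi_1+\dots+\xi_k$.

Let $\Phi$ be the fundamental matrix of (\ref{sys}) and $\hat{\mathbf{x}}_0$ the final state for $\mathbf{u}=0$. As in \cite{Smirnov},
\[
\mathbf{x}_u(1)=\hat{\mathbf{x}}_0+\sum_{i=1}^N\xi_i\mathbf{z}_i,\qquad
\mathbf{z}_i=\Phi(1)\int_{t_{i-1}}^{t_i}\Phi^{-1}(s)B(s)\mathbf{u}(s)\,ds .
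\]
We call $\mathbf{z}_i$ the $i$th \textit{pulse}. The system is assumed controllable on each interval, so the pulses can be prescribed arbitrarily. For constant $A,B$ this is Kalman's rank condition.

Let $v_N=\sup\varphi$. Let $w_N$ be the supremum of $\varphi$ over the controls with \textit{equal pulses}, that is, with $\mathbf{z}_1=\dots=\mathbf{z}_k$ and $\mathbf{z}_{k+1}=\dots=\mathbf{z}_N=0$ for some $k\le N$.

The set $\mathbf{Q}$ is compact and convex, with nonempty interior. We assume $\hat{\mathbf{x}}_0\notin\mathbf{Q}$, since otherwise $v_N=w_N=1$. Put $\hat{\mathbf{Q}}=\mathbf{Q}-\hat{\mathbf{x}}_0$ and
\begin{equation}
\lambda=\max\{s\ge1:\ \hat{\mathbf{Q}}\cap s\hat{\mathbf{Q}}\ne\emptyset\}\in(1,\infty),\qquad \delta=\lambda-1. \label{lam}
\end{equation}
For a ball of radius $R$ whose centre is at distance $D$ from $\hat{\mathbf{x}}_0$, one has $\lambda=(D+R)/(D-R)$. The assumptions of this section hold throughout the paper.

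\section{Auxiliary scalar problem}\label{aux}

The dynamics and the target enter only through $\lambda$. The separation argument below is a classical one in convex geometry, cf. \cite{RS}.

\medskip
\textbf{Theorem 1.} \textit{We have}
\[
v_N=\sup_{a\in\mathbb{R}^N}\PP\Big(1\le\sum_{i=1}^N a_i\xi_i\le\lambda\Big),\qquad
w_N=\max_{k\le N}\ \sup_{a\in\mathbb{R}}\PP(1\le aS_k\le\lambda).
\]

\textbf{Proof.} By the maximality of $\lambda$, the set $\lambda\hat{\mathbf{Q}}$ does not meet the interior of $\hat{\mathbf{Q}}$. So there is a nonzero linear form $\ell$ with $\min_{\hat{\mathbf{Q}}}\ell<\max_{\hat{\mathbf{Q}}}\ell\le\lambda\min_{\hat{\mathbf{Q}}}\ell$. The minimum is therefore positive, and we normalize it to $1$. Then $\sum\xi_i\mathbf{z}_i\in\hat{\mathbf{Q}}$ implies $\sum\ell(\mathbf{z}_i)\xi_i\in[1,\lambda]$.

Conversely, choose $\mathbf{z}^*$ with $\mathbf{z}^*,\lambda\mathbf{z}^*\in\hat{\mathbf{Q}}$. By convexity, $\sum a_i\xi_i\in[1,\lambda]$ implies $\sum\xi_ia_i\mathbf{z}^*\in\hat{\mathbf{Q}}$. Both passages match equal pulses with equal weights. $\square$

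\medskip
We use these formulas to define $v_N$ and $w_N$ for all $N$. For a real random variable $X$ put $\RR(X)=\sup_{s>0}\PP(s\le X\le\lambda s)$. Then $\RR(aS_k)\le w_N$ for all real $a$ and all $k\le N$.

\medskip
\textbf{Lemma 1.} \textit{If $X$ and $Y$ are independent, then}
\[
1-\RR(X+Y)\ge(1-\RR(X))(1-\RR(Y)).
\]

\textbf{Proof.} We may suppose that the right side is positive. Take $0<\alpha<1-\RR(X)$ and $0<\beta<1-\RR(Y)$. Realize $X,Y$ on the unit square as nondecreasing functions $x(t),y(t')$ of the two coordinates.

For $0<t<\alpha$ put $x^*(t)=x(t+1-\alpha)$. The interval $[x(t),x^*(t)]$ has probability at least $1-\alpha>\RR(X)$. Hence $x^*(t)>\lambda x(t)$ if $x(t)>0$. If $x(t)\le0$, then $x^*(t)\ge x(t)\ge\lambda x(t)$. The same holds for $y^*(t')=y(t'+1-\beta)$.

Thus $x(t)+y(t')\ge s>0$ implies $x^*(t)+y^*(t')>\lambda s$. The rectangle $(0,\alpha)\times(0,\beta)$ is therefore covered by the set $\{x+y<s\}$ and a translate of the set $\{x+y>\lambda s\}$. So $\PP(X+Y\notin[s,\lambda s])\ge\alpha\beta$. $\square$

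\medskip
\textbf{Theorem 2.} \textit{For all positive integers $N$ and $R$,}
\begin{gather}
v_N\le1-(1-w_1)^N\le Nw_N, \label{e1}\\
1-w_{RN}\ge(1-w_N)^R, \label{e2}\\
1-w_N\le N(1-v_N). \label{e3}
\end{gather}

\textbf{Proof.} For (\ref{e1}) apply Lemma 1 to the summands $a_i\xi_i$. For (\ref{e2}) split $aS_k$, $k\le RN$, into at most $R$ blocks of length at most $N$ and apply it to the blocks. For (\ref{e3}) consider the $N$ cyclic shifts of a weight vector. They give identically distributed sums. If all these sums lie in $[1,\lambda]$, so does their average, which is a constant multiple of $S_N$. $\square$

\medskip
The next two sections remove the dependence on $N$ from (\ref{e1}) and (\ref{e3}).

\section{Estimate of the probability of success}\label{succ}

In this section $w=w_N$, and $C$ denotes absolute constants. An interval is called \textit{short} if its length is at most $\delta$. Put $\omega(x)=\min(|x|,1)$. We shall use the definition of $w$ only through the inequality
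\begin{equation}
\EE[\omega(aS_k);\,aS_k\in J]\le6w\qquad(a\in\mathbb{R},\ k\le N,\ J\text{ short}). \label{H}
\end{equation}
To check it, it suffices to obtain the bound $3w$ for $J=[s,s+\delta]$ with $s\ge0$. For $t>0$ the set $J\cap(t,\infty)$ is covered by at most $1+(\log\lambda)^{-1}\int_{J\cap(t,\infty)}dx/x$ intervals of the form $[y,\lambda y]$. Integration over $t\in(0,1)$ bounds the expectation by
\[
w\Big(1+\frac1{\log\lambda}\int_J\frac{\omega(x)}x\,dx\Big).
\]
This is at most $3w$, because $\omega(x)/x\le2/(1+x)$.

With a variable $X=a\xi_1$ we associate the numbers
\[
q=\PP(|X|>1),\qquad b=\EE[X;|X|\le1],\qquad \tau=|b|+\EE\,\omega(X)^2\le2.
\]
Let $K$ be the largest positive integer $k\le N$ with $k\tau\le1/10$, or $K=1$ if there is none. If $K<N$, then $2K\tau>1/10$. Hence
\begin{equation}
1/K\le1/N+20\tau. \label{K}
\end{equation}

Products and powers of measures will mean convolutions, and $\|\sigma\|$ is the total variation of $\sigma$. Put $W=60w$. A pair $(\sigma,\nu)$, consisting of a finite signed measure and a probability measure on $\mathbb{R}$, is called \textit{$K$-regular} if
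\[
|(\sigma\nu^{k-1})(J)|\le W/k,\qquad\|\sigma\nu^{k-1}\|\le2/k\qquad(1\le k\le K,\ J\text{ short}).
\]

\textbf{Lemma 2.} \textit{Let $\mu$ be the law of $X=a\xi_1$, and let $\mu'$ be its restriction to $[-1,1]$. Then}

(a) \textit{the pair $(\mu-\mu',\ \mu)$ is $K$-regular;}

(b) \textit{if $q<1$, the pair $(x\,\mu'(dx),\ \mu'/(1-q))$ is $K$-regular.}

\medskip
\textbf{Proof.} For $K=1$ both claims follow at once from (\ref{H}). Let $K\ge2$, so that $Kq\le K\tau\le1/10$. Let $X_1,X_2,\dots$ be independent copies of $X$, with partial sums $T_k$.

(a) The total variation equals $q\le1/k$. Put
\[
\gamma_k=\sup_{J\text{ short}}\PP(|X_1|>1,\ T_k\in J),\qquad\Gamma=\max_{k\le K}k\gamma_k.
\]
The number $\Theta$ of indices $j\le k$ with $|X_j|>1$ satisfies $\Theta\le1+\Theta(\Theta-1)$. By symmetry and (\ref{H}), for $k\le K$,
\begin{equation}
k\,\EE[\omega(T_k);\,|X_1|>1,\ T_k\in J]\le6w+k(k-1)q\gamma_{k-1}\le6w+\Gamma/10, \label{big}
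\end{equation}
where $\gamma_0=0$. Write $T_k=X_1+U+U'$, dividing the last $k-1$ terms between $U$ and $U'$ as evenly as possible. The function $\omega$ is even and subadditive, so $|X_1|>1$ implies
\[
1\le\omega(X_1+U)+\omega(X_1+U')+\omega(T_k).
\]
Each of the sums $X_1+U$ and $X_1+U'$ has at least $k/2$ terms. Apply (\ref{big}) to the three summands, conditioning on $U'$ in the first and on $U$ in the second. This gives $k\gamma_k\le5(6w+\Gamma/10)$, whence $\Gamma\le60w$.

(b) Denote the pair by $(\sigma,\nu)$. Let $G$ be the event that $|X_j|\le1$ for all $j\le k$. By symmetry, for every Borel set $J$,
\[
(\sigma\nu^{k-1})(J)=\frac{\EE[T_k;\,G,\ T_k\in J]}{k(1-q)^{k-1}},\qquad(1-q)^{k-1}\ge\frac9{10}.
\]
Let $T'_j$ be the partial sums of the variables $X_j1_{|X_j|\le1}$, and let $M=\max_{j\le k}|T'_j|$. Doob's $L_2$ inequality gives $\EE M\le k\tau+2\sqrt{k\tau}\le1$. The bound on the total variation follows.

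Now let $J$ be short, let $t>0$, and let $j$ be the first index with $|T'_j|>t$. On $G\cap\{|T_k|>t+2\}$ we have $j<k$ and $|T_k-T_j|>1$. Condition on $X_1,\dots,X_j$ and apply (\ref{H}) to $T_k-T_j$. We get
\[
\PP(G,\ T_k\in J,\ |T_k|>t+2)\le6w\,\PP(M>t).
\]
Since $|x|\le2\omega(x)+(|x|-2)_+$, integration in $t$ gives $\EE[|T_k|;G,\,T_k\in J]\le18w$. $\square$

\medskip
A regular pair gains a factor $1/k$ from repeated convolution with its own measure $\nu$. A sum with distinct weights contains no repeated terms. The next lemma shows that the other terms can serve instead, because their law is nearly invariant under a typical $\nu_i$. Its proof borrows two ideas: counting entropy increments, as in Kaimanovich and Vershik \cite{KV}, and almost periodicity of convolutions with a logarithmic Lebesgue exponent, as in Croot and Sisask \cite{CS}.

Let $\kappa$ be the indicator of $[-1/2,1/2]$, and put
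\[
\chi_{y,d}(x)=(\kappa*\kappa*\kappa*\kappa)\big((x-y)/d\big).
\]
This function is nonnegative, vanishes for $|x-y|\ge2d$, and is at least $1/3$ for $|x-y|\le d/2$.

\medskip
\textbf{Lemma 3.} \textit{Let $W\le1$, $0<d\le\delta$ and $y\in\mathbb{R}$. For any finite family of $K_i$-regular pairs $(\sigma_i,\nu_i)$,}
\[
\sum_i\Big|\int\chi_{y,d}\ d\Big(\sigma_i\prod_{j\ne i}\nu_j\Big)\Big|\le CW\Big(\log\frac eW+\sum_i\frac1{K_i}\Big).
\]

\textbf{Proof.} Rescale the line so that $d=1$; the regularity bounds then hold for intervals of length $1$. Put
\[
r=\log(e/W)\ge1,\qquad p=\frac{3r}{3r-1}\in(1,3/2],\qquad h_i=\sigma_i*\kappa.
\]
For $k\le K_i$ the function $h_i*\nu_i^{k-1}$ is bounded by $W/k$ and has $L_1$ norm at most $2/k$. Therefore
\begin{equation}
\|h_i*\nu_i^{k-1}\|_r\le2W^{1-1/r}/k\le6W/k. \label{hr}
\end{equation}
Since $1/r+3/p=3$, Young's inequality reads
\begin{equation}
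\|h*g_1*g_2*g_3\|_\infty\le\|h\|_r\|g_1\|_p\|g_2\|_p\|g_3\|_p. \label{Y}
\end{equation}

Order the indices and give them independent uniform colours $l(i)\in\{1,2,3\}$. Define
\[
g_{i,l}=\kappa*\prod_{j<i,\ l(j)=l}\nu_j,\qquad\Delta_{i,l}=\|g_{i,l}\|_p^p-\|g_{i,l}*\nu_i\|_p^p\ge0.
\]
We have $\|g_{i,l}\|_p\le1$, and telescoping within each colour gives $\sum_i\Delta_{i,l(i)}\le3$. The colour $l(i)$ is independent of $(\Delta_{i,1},\Delta_{i,2},\Delta_{i,3})$. Hence some colouring satisfies $\sum_{i,l}\Delta_{i,l}\le9$, and we fix it.

For a random variable $Y\ge0$, H\"older's inequality and the inequality of means give
\[
(\EE Y)^p\le(\EE Y^p)^{2-p}\big((\EE Y^{p/2})^2\big)^{p-1}\le(2-p)\EE Y^p+(p-1)(\EE Y^{p/2})^2.
\]
Equivalently, $(p-1)\operatorname{Var}Y^{p/2}\le\EE Y^p-(\EE Y)^p$. Apply this to $Y=g_{i,l}(x-X)$, where $X$ has law $\nu_i$, and integrate in $x$. It follows that the numbers
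\[
\eta_i=\max_l\big(\|g_{i,l}^{p/2}\|_2^2-\|g_{i,l}^{p/2}*\nu_i\|_2^2\big)\in[0,1]
\]
satisfy $\sum_i\eta_i\le9/(p-1)\le27r$. The $i$th integral in the lemma is a value of the continuous function $h_i*g_{i,1}*g_{i,2}*g_{i,3}*\prod_{j>i}\nu_j$. So it remains to prove that
\begin{equation}
\|h_i*g_{i,1}*g_{i,2}*g_{i,3}\|_\infty\le CW(\eta_i+1/K_i). \label{one}
\end{equation}

Drop the index $i$. Let $\rho$ be the convolution of $\nu$ with its reflection, and let $Z$ have law $\rho^k$. For $\psi=g_l^{p/2}$, Plancherel's theorem gives
\[
\EE\|\psi-\psi(\cdot-Z)\|_2^2=2\int|\hat\psi|^2(1-|\hat\nu|^{2k})\le2k\int|\hat\psi|^2(1-|\hat\nu|^2)\le2k\eta.
\]
For $s,t\ge0$ we have $|s^{2/p}-t^{2/p}|\le2|s-t|(s+t)^{2/p-1}$. Since $\|\psi\|_2\le1$, H\"older's inequality yields $\|g_l-g_l(\cdot-Z)\|_p\le4\|\psi-\psi(\cdot-Z)\|_2$. Consequently
\begin{equation}
\|g_l-g_l*\rho^k\|_p\le6\sqrt{k\eta}\qquad(l=1,2,3). \label{inv}
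\end{equation}

Consider the signed measures $F_k=(1-\rho^k)^3$, where $1$ is the unit mass at zero. Let $k_0$ be the largest power of two not exceeding $\min(K,1/\eta)$. Then
\begin{gather*}
1=F_1+\sum_{k=2^j<k_0}(F_{2k}-F_k)+(1-F_{k_0}),\\
F_{2k}-F_k=F_k\,\rho^k(3+3\rho^k+\rho^{2k}),\qquad1-F_k=\rho^k(3-3\rho^k+\rho^{2k}).
\end{gather*}
Convolve $h*g_1*g_2*g_3$ with this decomposition. In each term attach the three factors of $F_k$, if present, to $g_1,g_2,g_3$, and attach the separate factor $\rho^k$, if present, to $h$. The trinomials have total variation at most $7$. By (\ref{hr}), (\ref{Y}) and (\ref{inv}), the left side of (\ref{one}) is at most
\[
CW\Big(\eta^{3/2}+\sum_{k=2^j<k_0}\frac{(k\eta)^{3/2}}k+\frac1{k_0}\Big).
\]
Since $k_0\eta\le1$ and $1/k_0\le2(\eta+1/K)$, we obtain (\ref{one}). $\square$

\medskip
Now fix arbitrary real weights $a_1,\dots,a_N$. Let $q_i,b_i,\tau_i,K_i$ be the numbers associated with $X_i=a_i\xi_i$, and put $L=\lceil\log_2(e/w)\rceil$.

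\medskip
\textbf{Lemma 4.} \textit{Let $W\le1$, and let $I$ be a set of indices with $\sum_{i\in I}\tau_i\le48L$. Put $X_I=\sum_{i\in I}X_i$. Then $\PP(X_I\in J)\le CwL$ for every short interval $J$ disjoint from $(-1/4,1/4)$.}

\medskip
\textbf{Proof.} Changing the signs of all weights if necessary, we assume $J\subset[1/4,\infty)$. By (\ref{K}), $\sum_{i\in I}1/K_i\le1+960L$. So for either family of pairs supplied by Lemma 2, the bound of Lemma 3 is at most $CwL$. Let $G$ be the event that $|X_i|\le1$ for all $i\in I$.

First use the pairs (a), with $d=\delta$ and $y$ the centre of $J$. This gives
\[
\PP(X_I\in J,\ G^c)\le\sum_{i\in I}\PP(|X_i|>1,\ X_I\in J)\le CwL.
\]

If some $q_i=1$, then $\PP(G)=0$ and we are done. Otherwise the pairs (b) give, for all $y$ and all $d\le\delta$,
\[
\EE[X_I\chi_{y,d}(X_I);G]=\sum_{i\in I}\Big(\prod_{j\ne i}(1-q_j)\Big)\int\chi_{y,d}\ d\Big(\sigma_i\prod_{j\ne i}\nu_j\Big)\le CwL,
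\]
where $j$ ranges over $I$. For each integer $s\ge-2$, cover $J\cap[2^s,2^{s+1}]$ by two intervals of length $d=\frac12\min(\delta,2^s)$ with centres $y\ge2^s$. The function $x\chi_{y,d}(x)$ is nonnegative everywhere, since $y\ge2d$. It is at least $2^s/3$ on the corresponding part of $J\cap[2^s,2^{s+1}]$. Hence $\PP(X_I\in J,\ G)\le\sum_{s\ge-2}6\cdot2^{-s}CwL$. $\square$

\medskip
\textbf{Theorem 3.} \textit{There is an absolute constant $C$ such that every problem satisfying the assumptions of sec.~\ref{stat} obeys}
\[
w_N\le v_N\le C\,w_N\log(e/w_N).
\]

\textbf{Proof.} We may assume $W\le1$. The interval $[1,\lambda]$ is short, so Lemma 4 settles the case $\sum_{i\le N}\tau_i\le48L$.

In the remaining case, either the indices with $b_i\ge0$ or those with $b_i\le0$ have $\sum\tau_i>24L$. From these indices select $L$ disjoint blocks, each with $22\le\sum\tau_i<24$. Renumber the selected indices as $1,\dots,N'$, block after block, and put $T_j=X_1+\dots+X_j$. We claim that
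\begin{equation}
\PP\Big(\max_{j\le N'}|T_j|\le1/2\Big)\le2^{-L}. \label{stay}
\end{equation}

On this event every block has the following property: all its terms, and all its partial sums counted from its beginning, lie in $[-1,1]$. Let $\pi$ be the probability of this property for a given block. By independence it is enough to show that $\pi\le1/2$, and by a change of sign we may take $b_j\ge0$.

For $j$ in the block, let $G_j$ be the event that the property has not been violated before step $j$. Put $p_j=\PP(G_j)\ge\pi$, $X'_j=X_j1_{|X_j|\le1}$ and $U=\sum_j1_{G_j}X'_j$. Then $|U|\le2$, and the events $G_j\cap\{|X_j|>1\}$ are disjoint. Therefore
\[
\sum p_jq_j\le1,\qquad\sum p_jb_j=\EE U\le2,\qquad\sum p_j\big(\EE(X'_j)^2-2b_j\big)\le\EE U^2\le4.
\]
Since $\tau_j=q_j+b_j+\EE(X'_j)^2$, we get $22\pi\le\sum p_j\tau_j\le1+2+8$. This establishes (\ref{stay}).

Let $J$ be any short interval and put $J_0=J\cap(-1/4,1/4)$. By Lemma 4, $\PP(T_{N'}\in J\setminus J_0)\le CwL$. Suppose that $T_{N'}\in J_0$ and that $j$ is the first index with $|T_j|>1/2$. Then $T_{N'}-T_j$ lies in $J_0-T_j$, which is a short interval disjoint from $(-1/4,1/4)$. Conditioning on $X_1,\dots,X_j$ and using Lemma 4 again, we find
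\[
\PP(T_{N'}\in J_0)\le CwL+2^{-L}.
\]
As $2^{-L}\le w$, it follows that $\PP(T_{N'}\in J)\le CwL$ for all short $J$. Finally, conditioning on the terms that were not selected gives $\PP(\sum_{i\le N}X_i\in[1,\lambda])\le CwL$. $\square$

\section{Estimate of the probability of failure}\label{fail}

Theorem 3 gives little information when $v_N$ is close to $1$. For this case we need two standard facts. If $Z_i$ are independent and symmetric, then both $\PP(\max_i|Z_i|>t)$ and $\PP(\max_j|Z_1+\dots+Z_j|>t)$ are at most $2\PP(|\sum Z_i|>t)$; these are L\'evy's inequalities \cite[Proposition 2.3]{LT}. If $Y$ has median $0$ and $Y'$ is an independent copy, then $\PP(|Y|>t)\le2\PP(|Y-Y'|>t)$.

\medskip
\textbf{Theorem 4.} \textit{For every $\Lambda>1$ there are $C,c>0$, depending only on $\Lambda$, such that every problem satisfying the assumptions of sec.~\ref{stat} with $\lambda\le\Lambda$ obeys}
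\[
1-w_N\le C(1-v_N)^c.
\]

\textbf{Proof.} Suppose that $\PP(\sum a_i\xi_i\notin[1,\lambda])\le\varepsilon$, where $\varepsilon>0$ is sufficiently small in terms of $\Lambda$. It is enough to deduce $1-w_N\le C\varepsilon^c$. In view of (\ref{e3}) we may assume $N\ge\varepsilon^{-1/2}$. Put $H=\log(1/\varepsilon)$.

Let $\xi_*$ be a median of $\xi_1$, and in this proof put $q_i=\PP(|a_i(\xi_i-\xi_*)|>\delta)$. The difference of two independent copies of $\sum a_i\xi_i$ exceeds $\delta$ in absolute value with probability at most $2\varepsilon$. The two facts above therefore give
\[
\sum q_i\le-2\log(1-4\varepsilon)\le16\varepsilon.
\]
Let $X_i$ be independent variables, distributed as $a_i\xi_i$ conditioned on $|a_i(\xi_i-\xi_*)|\le\delta$. Their sum $T$ satisfies $\PP(T\notin[1,\lambda])\le2\varepsilon$.

Take independent copies $X'_i$, with sum $T'$. Put $Z_i=(X_i-X'_i)/\delta$ and $Z=\sum Z_i$. Then $|Z_i|\le2$ and $\PP(|Z|>1)\le4\varepsilon$. By L\'evy's inequality, the partial sums of the $Z_i$, started at any fixed index, leave $[-1,1]$ with probability at most $8\varepsilon$. Restarting at the successive passages beyond the levels $3,6,\dots$, we obtain $\PP(|Z|>3j)\le(8\varepsilon)^j$. Hence $\EE Z^2$ is bounded by an absolute constant, and for $t=H/6$
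\[
\EE e^{tZ}\le\sum_{j\ge0}e^{3t(j+1)}(8\varepsilon)^j\le e^H.
\]
Thus the nonnegative numbers $\ell_i=\log\EE\cosh(tZ_i)$ satisfy $\sum\ell_i\le H$. Moreover,
\[
\PP(T'\ge1)\,\EE(1-T)_+\le\delta\,\EE[|Z|;T<1]\le\delta\sqrt{2\varepsilon\,\EE Z^2}.
\]
So the means $b_i=\EE X_i$ satisfy $\sum b_i\ge1/2$.

The numbers $q_i/(16\varepsilon)+\ell_i/H+1/N$ have sum at most $3$. Hence for some $i$ this number is at most $6b_i$. For that index, writing $b=b_i$,
\[
q_i\le96\varepsilon b,\qquad\ell_i\le6Hb,\qquad b\ge1/(6N).
\]
We now use $k$ equal weights $a_i$. Put $\beta=1/(\Lambda+1)$. The endpoints of the interval $[kb(1-\beta\delta),\,kb(1+\beta\delta)]$ are positive, and their ratio is at most $\lambda$. The union bound and the inequalities of Chernoff and Jensen give, for every $s>0$,
\begin{equation}
1-w_k\le kq_i+2e^{-s\beta kb}\big(\EE\cosh(sZ_i)\big)^k. \label{ch}
\end{equation}

Suppose first that $\ell_i>1$. Then $b>1/(6H)$. Use $\EE\cosh(sZ_i)\le e^{2s^2}$, and take $s=\beta b/4$ and $k=\lceil288H^3/\beta^2\rceil$. For small $\varepsilon$ we have $k\le\varepsilon^{-1/2}\le N$. Since $q_i\le16\varepsilon$, inequality (\ref{ch}) yields $1-w_N\le16\sqrt\varepsilon+2\varepsilon$.

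Suppose now that $\ell_i\le1$. Take $s=\theta t$ with $\theta=\beta/144$. The power series of $\cosh$ shows that
\[
\EE\cosh(sZ_i)\le1+\theta^2(e^{\ell_i}-1)\le e^{12\theta^2Hb}.
\]
The last term of (\ref{ch}) is then at most $2e^{-kbH/R}$, where $R=\lceil1728/\beta^2\rceil$. With $k=\lceil R/b\rceil\le7RN$ we obtain $1-w_{7RN}\le(96R+18)\varepsilon$. By (\ref{e2}), $(1-w_N)^{7R}\le(96R+18)\varepsilon$. $\square$

\medskip
In particular, for a fixed law of the gain and a fixed $\lambda$, we have $v_N\to1$ if and only if $w_N\to1$. We have not determined the best exponent in Theorem 4, nor whether its constants can be made independent of $\Lambda$.

\section{Sharpness of the estimates}\label{sharp}

By Theorem 1, an example is specified by $N$, $\lambda$ and the law of the gain. It can be realized, for instance, by $\dot x=\xi(t)u$, $x(0)=0$, $\mathbf{Q}=[1,\lambda]$.

\medskip
\textbf{Example 1.} \textit{For every $N\ge2$ there are $\lambda\in(1,2)$ and a bounded positive gain such that $v_N\ge Nw_N/4$ and $\pi\le w_N\le2\pi$, where $\pi=N^{-4}16^{1-N}$.}

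The gain is usually small. Its rare large values are chosen to cancel the errors of all the other pulses, for one particular set of distinct weights.

Take $a_1,\dots,a_N\in[1,2]$ linearly independent over $\mathbb{Q}$, and let $D=\{0,1,N,N+1\}$. For small $\varepsilon>0$ consider the set
\[
E=\Big\{\frac1{a_i}\Big(1-\varepsilon\sum_{j\ne i}a_jd_j\Big):\ 1\le i\le N,\ d_j\in D\Big\}.
\]
It consists of $N4^{N-1}$ positive points, and the numbers $y+\varepsilon s$ with $y\in E$, $s\in\{0,1,\dots,N^2\}$ are pairwise distinct. For the same $i$ this follows from linear independence, and for different $i$ from the smallness of $\varepsilon$.

Put $q=\pi|E|=1/(N^2|E|)$. Choose $\delta>0$ small after $\varepsilon$ has been fixed, and let $\lambda=1+\delta$. The gain takes each value in $E$ with probability $\pi$; we call these values \textit{exceptional}. With the remaining probability $1-q$ it equals $\varepsilon d+\delta U/(2N)$, where $d$ and $U$ are independent and uniform on $D$ and on $[0,1]$.

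Suppose that only $\xi_i$ is exceptional, and that it equals the point of $E$ determined by $i$ and the values $d_j$ of the other gains. Then $\sum a_j\xi_j\in[1,1+\delta]$. Hence
\[
v_N\ge N\pi(1-q)^{N-1}\ge N\pi/2.
\]

A single pulse gives $w_N\ge\pi$. To bound $\PP(t\le S_k\le\lambda t)$ for $k\le N$ and $t>0$, we distinguish three cases.

Two or more exceptional terms occur with probability at most $N^2q^2/2=\pi/2$.

If there is no exceptional term, then $S_k\le\varepsilon N(N+1)+\delta$, and the conditional density of $S_k$ is at most $2N/\delta$. This case contributes at most $2N(\varepsilon N(N+1)+\delta)$, which is below $\pi/2$ for small $\varepsilon$ and $\delta$.

If there is exactly one exceptional term, then $S_k$ lies within $\delta$ of $y+\varepsilon s$, where $y$ is that term and $s$ is the sum of the other values $d_j$. For small $\delta$, at most one pair $(y,s)$ is compatible with $S_k\in[t,\lambda t]$. We have $s=s'+Ns''$, where $s',s''<N$ are independent binomial variables with parameters $k-1$ and $1/2$. Their atoms are at most $k^{-1/2}$, so the atoms of $s$ are at most $1/k$. This case contributes at most $k\pi/k=\pi$.

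Thus $w_N\le2\pi$, as claimed. Since $\log(e/\pi)\le7N$, these problems satisfy
\[
v_N\ge\frac1{28}\,w_N\log(e/w_N),\qquad w_N\to0.
\]
So the logarithm in Theorem 3 cannot be replaced by a function of smaller order.

\medskip
\textbf{Example 2.} \textit{Let $N\ge3$ and $\lambda=(N+1)/(N-1)$. Let the gain equal $0$ with probability $q=N^{-2}$ and $1$ otherwise. Then $1-v_N\le2N^{-3}$ and $1-w_N\ge N^{-2}/18$.}

We use one heavier weight, a device familiar from the Manickam--Mikl\'os--Singhi problem (see \cite{Csoka}). The weights $(2,1,\dots,1)/(N-1)$ fail only if $\xi_1$ and another gain vanish, or if three of the other gains vanish. Hence
\[
1-v_N\le Nq^2+N^3q^3=2N^{-3}.
\]

If $k<(N+1)/2$, an interval $[t,\lambda t]$ with $t>0$ misses one of the values $k$, $k-1$. The sum $S_k$ takes each of them with probability at least $q/2$. If $(N+1)/2\le k\le N$, such an interval misses one of the values $k$, $k-2$. Each of these has probability at least $\frac12\binom k2q^2\ge q/18$. Therefore $1-w_N\ge N^{-2}/18$.

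This shows that the factor $N$ in (\ref{e3}) has the right order, and that for every $\Lambda>1$ the exponent in Theorem 4 must satisfy $c\le2/3$.

\end{document}
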